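# Capped Collective Influence: Constant-Factor Vaccination on Sparse, Locally Tree-Like Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collective influence theory proposes that the users who control a cascade are those whose removal lowers the leading eigenvalue of the non-backtracking matrix, and that a local count of paths can find them. We make both ideas rigorous for blocking independent cascades on undirected networks with symmetric probabilities, bounded average degree and few short cycles. We give a randomized, local, linear-time algorithm that vaccinates each user just enough to cap the user's collective influence. The cost of a solution is the number of vaccinations plus $\mu$ times the sum, over all sources, of the expected cascade size. For any fixed $\mu\in(0,1]$, on sufficiently tree-like networks, the expected cost is at most $31+\varepsilon$ times the optimum. The factor tends to 2 as the sum of squared probabilities at each user tends to zero, and even there no local algorithm beats $2/(1+\mu)$. On the same networks, we prove that the number of vaccinations needed to keep the mean cascade size below a large constant equals the number needed to bring the non-backtracking eigenvalue down to 1, up to an arbitrarily small fraction of the users.

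**Index Terms**—Collective influence, optimal percolation, independent cascade, non-backtracking matrix, approximation algorithm

## 1 Introduction

Whether a rumor or an infection dies out can depend on a small set of users. Morone and Makse [2] called the search for this set *optimal percolation*. They argued that on locally tree-like networks it amounts to lowering the leading eigenvalue of the non-backtracking matrix, and they derived a local score for this purpose, the *collective influence* (CI). Wu *et al.* [1] carried the program to the Independent Cascade (IC) model [3], where CI becomes a weighted count of non-backtracking paths.

Two questions underlie this program. Does the eigenvalue identify the best users? Can a local computation come provably close to the optimum? For choosing seeds, the eigenvalue cannot suffice: on a forest it is zero for every choice (see also [4]). We therefore study blocking, where the chosen users are removed from the network, as they are in the matrix of [1].

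The main difficulty is that an optimal solution can be highly coordinated. It may delete one side of a bipartite network, or cut each long chain exactly once. A local rule sees none of this, so the analysis needs a lower bound that holds against every such arrangement.

Our algorithm gives each user a retention probability, and lowers it only until the weight of the non-backtracking walks through that user meets a common cap. The resulting messages also certify a lower bound on the optimum. All our results concern undirected networks with symmetric probabilities and equal vaccination costs.

1) On every such network, the expected cost of the algorithm is at most 31 times the optimum of the non-backtracking estimate of the cost, up to an arbitrarily small convergence error (Lemma 2 and Theorem 1).
2) If the average degree is bounded and the network is sufficiently tree-like, the algorithm is a $(31+\varepsilon)$-approximation for the true IC cost, for each fixed loss parameter $\mu$ (Theorem 2). The factor tends to 2 for weak ties. No local algorithm beats $2/(1+\mu)$ (Theorem 4).
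3) On the same networks, the eigenvalue criterion gives the optimal number of vaccinations for containing cascades, up to an arbitrarily small fraction of the users (Theorem 3). On sparse Erdős–Rényi and block-model networks, it does the same for destroying the giant component (Corollary 2).

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 presents the algorithm and its guarantee in terms of walks. Section 5 passes from walks to cascades, and Section 6 gives the lower bound. Section 7 concludes.

## 2 Background and Related Works

Karrer *et al.* [5] and Hamilton and Pryadko [6] related percolation thresholds to the non-backtracking matrix, and Lyons [7] determined the threshold on infinite trees. These works treat a given network and do not optimize over deletions. When all probabilities equal 1, dismantling a sparse random graph is asymptotically the same as removing its cycles [8], [9], a problem with a 2-approximation [10]. Corollary 2 extends this equivalence to arbitrary symmetric probabilities.

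Aspnes *et al.* [11] introduced our cost function for probabilities equal to 1. In that case it has an $O(\log N)$-approximation on general networks with $N$ users [12]. For probabilistic spread, Babay *et al.* [13] gave bicriteria approximations under a large-cut condition, or when the expected number of live paths is polynomial. Wang *et al.* [14] gave a data-dependent guarantee for node blocking. We know of no published constant-factor guarantee for all sparse, locally tree-like networks.

Another line of work optimizes a spectral proxy. Saha *et al.* [15] gave a bicriteria $O(\log N)$-approximation for the adjacency eigenvalue. The non-backtracking methods of [2], [16] and the message-passing method of [17] are heuristics. Preciado *et al.* [18] allocate fractional protection by geometric programming. Our fixed point is the stationarity condition of a program of that kind, but we compare it with the best *set* of users. The linear case of our certificate is related to the Bethe Hessian [19], and Lemma 5 uses the ghost-field device of percolation theory [20].

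## 3 Problem Formulation

A network is a simple undirected graph $G=(V,E)$ with $N$ users and probabilities $w_{uv}=w_{vu}\in(0,1]$.

**Definition 1 (IC model).** *Each edge $uv$ is live independently with probability $w_{uv}$. When a set $S$ is vaccinated, the cascade $C_S(v)$ from $v\notin S$ is the live component of $v$ in $G-S$.*

For symmetric probabilities, this is the law of the final set in the usual stepwise process [3].

**Problem Formulation.** Given $\mu\in(0,1]$, find $S$ minimizing
$$\operatorname{cost}(S)=|S|+\mu\,\sigma(S),\qquad \sigma(S)=\sum_{v\notin S}\mathbb E|C_S(v)|.$$
Thus every user is equally likely to start a cascade, and $\mu$ prices the damage relative to one vaccination. The minimum, OPT, lies in $[\mu N,N]$.

**Definition 2 (Non-backtracking quantities).** *A walk is non-backtracking if it never immediately reverses an edge. Its weight is the product of its edge probabilities.*

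- *$CI_\ell(v)$ is the total weight of such walks of length $\ell$ from $v$, with $CI_0(v)=1$.*
- *$\chi(S)=\sum_{v\notin S}\sum_{\ell\ge0}CI_\ell(v)$, computed in $G-S$. It may be infinite.*
- *$\lambda(S)$ is the spectral radius of the matrix $B$, indexed by the directed edges of $G-S$, with $B_{(u,v),(v,t)}=w_{vt}$ for $t\ne u$ and all other entries zero.*

The score in [1] has an extra degree factor at the last user. A union bound over paths gives $\sigma(S)\le\chi(S)$.

**Definition 3 (Tree-like network).** *A network is $(g,\delta)$-tree-like if removing at most $\delta N$ users leaves no cycle of length at most $g$.*

We measure the strength of ties by $s=\max_v\sum_t w_{vt}^2$.

## 4 Capped Collective Influence Based Vaccination

### 4.1 Algorithm Design

Put $h=\sqrt\mu$. Each directed edge carries a positive number $o_{u\to v}$, and delivers the message $m_{u\to v}=w_{uv}o_{u\to v}$. Each user computes
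$$f_v=h+\sum_u m_{u\to v},\qquad A_v=f_v^2-\sum_u m_{u\to v}^2,\qquad z_v=\min\{1,1/A_v\},\tag{1}$$
and updates
$$o_{v\to t}\leftarrow z_v\,(f_v-m_{t\to v}).\tag{2}$$

The quantity $A_v$ counts pairs of incoming walks that join at $v$ without backtracking. It is a collective influence summed over all radii. The retention probability $z_v$ enforces the cap $z_vA_v\le1$, with equality whenever $z_v<1$.

**Algorithm 1.** Capped-CI

**Input:** network $G$, loss $\mu$, degree bound $\Delta\ge2$, accuracy $\eta\in(0,1)$.

1. Vaccinate and remove the set $X$ of users of degree above $\Delta$.
2. Set every $o_{u\to v}=h$.
3. Apply (1) and (2) in parallel for $T=\left\lceil \frac{2(\Delta+1)}{\mu}\ln\left(\frac2\eta\ln\frac{\Delta+1}{\mu}\right)\right\rceil$ rounds.
4. Recompute (1). Vaccinate each remaining $v$ independently with probability $1-e^{-2\eta}z_v$.

The algorithm uses $O(T(N+|E|))$ arithmetic operations. For the rest of Section 4 we work in $G-X$.

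**Lemma 1.** *The update (2) has a fixed point that depends continuously on the probabilities. After $T$ rounds, every $o_{u\to v}$ is within a factor $e^{\pm\eta}$ of it.*

**Proof.** We first check that the box $h^3/(\Delta+1)^2\le o\le1/h$ is invariant. In this box $f\le(\Delta+1)/h$. Also
$$A-hf=\sum_i m_i(f-m_i)\ge0,\tag{3}$$
where $m_i$ are the messages into a given user. The updated value is at most $f/A\le1/h$, and at least $h\min\{1,f^{-2}\}$. Both bounds lie in the box.

In logarithmic coordinates, the update along edge $t$ is the minimum of $\ln(f-m_t)$ and $\ln(f-m_t)-\ln A$. The gradient of the first function has $\ell_1$ norm at most $1-h/f$.

For $i\ne t$, the partial derivative of the second function is
$$\frac{m_i}{f-m_t}-\frac{2m_i(f-m_i)}{A}.$$
It is nonpositive, because
$$2(f-m_i)(f-m_t)-(f^2-m_i^2-m_t^2)=(f-m_i-m_t)^2\ge0.$$
The derivative for $i=t$ is also nonpositive. By (3) and $A\le f^2-m_t^2$, the gradient has $\ell_1$ norm
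$$1-\frac{2hf}{A}+\frac h{f-m_t}\le1-\frac h{f+m_t}\le1-\frac h{2f}.$$

The update is therefore a contraction in the supremum norm, with factor $1-\mu/(2(\Delta+1))$ for all probabilities. The box has logarithmic diameter $2\ln((\Delta+1)/\mu)$, and the claims follow. □

From now on, $o,m,f,A,z$ denote the fixed point. Define
$$\Psi=\sum_v\big(1-z_v+hz_vf_v\big).$$

**Lemma 2.** *The output $S$ of Algorithm 1 satisfies $\mathbb E\operatorname{cost}(S)\le|X|+\Psi+4\eta N$.*

**Proof.** Each $A_v$ is a polynomial of degree at most two in the messages, with nonnegative coefficients. By Lemma 1, user $v$ is retained with probability in $[e^{-4\eta}z_v,z_v]$. Hence $\mathbb E|S|\le|X|+\sum_v(1-z_v)+4\eta N$.

A self-avoiding path is live and unvaccinated with probability at most its weight times the product of $z$ over its users. Repeated substitution in (2) shows that these products, summed over the paths ending at $v$, total at most $z_vf_v/h$. Thus $\mu\,\mathbb E\sigma(S)\le\sum_v hz_vf_v$. □

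### 4.2 Two Properties of the Fixed Point

The first property bounds the messages independently of the degrees.

**Lemma 3.** *For every directed edge, $m_{t\to v}+o_{v\to t}\le\sqrt2$.*

**Proof.** By continuity, assume that all probabilities are below 1. Choose $(v,t)$ maximizing $m+o$, where $m=m_{t\to v}$ and $o=o_{v\to t}$. Since
$$m+o=z_vf_v+(1-z_v)m\le f_v,$$
we may take $m$ to be the largest message into $v$.

Let $w=w_{vt}$. At the other end of the edge, the same quantity equals $wo+m/w$. If $m>o$, this exceeds $m+o$ by $(1-w)(m/w-o)>0$, a contradiction. Hence $m\le o$, and
$$1\ge z_vA_v\ge z_vf_v(f_v-m)=f_v\,o\ge\tfrac12(m+o)^2.\qquad\square$$

The second property is an inequality at a single user. Omit the user's subscript. Let $m_1\ge\dots\ge m_D$ be the incoming messages, and let $o_i=z(f-m_i)$. For $i\ge1$ put
$$g_i=m_i+o_i=zf+(1-z)m_i,\qquad \alpha_i=m_i/g_i,\qquad F_i=m_io_i.$$
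Index 0 represents the source term: $g_0=zf$, $\alpha_0=0$ and $F_0=hzf$. By (3),
$$\sum_{i\ge0}F_i=zA\le1,\quad\text{with equality if }z<1.\tag{4}$$

For $a\in[0,1)$ and $r\ge0$, define
$$\psi_a(r)=\frac{r-1}{ar+1-a}.$$
This is nonincreasing in $a$. Given $x_0>0$ and $x_1,\dots,x_D\ge0$ with sum 1, set
$$r_0=\frac{x_0zf}{h},\qquad r_i=\frac{x_i\,o_i}{(1-x_i)\,m_i}\ \ (i\ge1),\qquad \varphi_i(a)=F_i\,\psi_a(r_i).$$
For $i\ge1$ and $y=x_i-\alpha_i$, substitution gives
$$\varphi_i(a)=\frac{g_i^2\,y}{1+\dfrac{(a-\alpha_i)\,y}{\alpha_i(1-\alpha_i)}}.\tag{5}$$
The choice $a=\alpha_i$ makes $\varphi_i$ linear in $x_i$:
$$\varphi_i(\alpha_i)=g_i^2x_i-m_ig_i\ \ (i\ge1),\qquad \varphi_0(0)=g_0^2x_0-F_0.\tag{6}$$

The linear choice can overstate the benefit of vaccinating a hub. We therefore also use $a_i$, the point of $[1/5,4/5]$ nearest to $\alpha_i$.

**Lemma 4.** *For every $x$ as above,*

*(a) $\sum_{i\ge0}\varphi_i(\alpha_i)\le-(1-z)(1-2F_1)$;*

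*(b) $\sum_{i\ge0}\varphi_i(a_i)\le-(1-z)/6$.*

**Proof.** If $D=0$, then $z=1$ and both sums vanish. Assume $D\ge1$, and put $Y=z(f-m_1)^2$. As $g_1$ is the largest $g_i$, (6) gives
$$\sum_{i\ge0}\varphi_i(\alpha_i)\le g_1^2-zf^2-(1-z)\sum_{i\ge1}m_i^2\le-(1-z)Y.\tag{7}$$
If $z<1$, then
$$1=zA\le z(f^2-m_1^2)=Y+2F_1.\tag{8}$$
This proves (a). For (b), note that $\alpha_1$ is the largest $\alpha_i$. There are three cases.

*Case 1: $\alpha_1\le4/5$.* Every $a_i\ge\alpha_i$, so the sum is at most $-(1-z)Y$ by (7). It remains to show that $Y\ge1/6$ when $z<1$. We have $o_1^2=zY\le Y$, and Lemma 3 gives $F_1\le(\sqrt2-o_1)o_1$. If $Y<1/6$, then (8) yields the contradiction
$$1\le2\sqrt{2Y}-Y<2/\sqrt3-1/6<1.$$

*Case 2: $\alpha_1>4/5$ and $z=1$.* Put $u=1-\alpha_1<1/5$, $\pi_0=h/f$ and $\pi_i=m_i/f$. Then $\sum_{i\ne1}\pi_i=u$. For $i\ne1$ we have $\alpha_i\le u$ and $a_i=1/5$. With $\rho_i=x_i/\pi_i-1$,
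$$\varphi_i(a_i)=\frac{f^2\pi_i\rho_i}{1+\kappa_i\rho_i},\qquad \kappa_i=\frac{1/5-\alpha_i}{1-\alpha_i}\ \ge\ \kappa:=\frac{1/5-u}{1-u}>0.$$
The function $\rho/(1+\kappa\rho)$ is nonincreasing in $\kappa$ and concave in $\rho\ge-1$. Also $\sum_{i\ne1}\pi_i\rho_i=-y$, where $y=x_1-\alpha_1$. Jensen's inequality and (5) give
$$\sum_{i\ne1}\varphi_i(a_i)\le\frac{-f^2y}{1-\kappa y/u}=-\varphi_1(4/5).$$
So the whole sum is at most zero.

*Case 3: $\alpha_1>4/5$ and $z<1$.* Lemma 3 gives $o_1^2<2/25$ and $F_1<8/25$. By (8), $Y>9/25$, so $z=o_1^2/Y<2/9$. Consequently,
$$g_0=o_1+zm_1\le\sqrt2\left(\tfrac15+\tfrac29\cdot\tfrac45\right)<0.54.$$
For $i\ge2$ we also have $F_1-F_i=z(m_1-m_i)(f-m_1-m_i)\ge0$.

Suppose that $\alpha_i>4/5$. By (5), $\varphi_i(4/5)$ is convex in $x_i$, with endpoint values $-5F_i$ and $5F_i/4$. Its chord gives
$$\varphi_i(a_i)\le-F_i+\tfrac94F_ix_i-4F_i(1-x_i).\tag{9}$$
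For every other index, including 0, we use (6), together with $o_i\le g_0$ for $i\ge1$, to get
$$\varphi_i(a_i)\le-F_i+(2F_1+g_0^2)\,x_i.\tag{10}$$
The $x_i$ in (10) sum to at most $1-x_1$. Their terms $2F_1x_i$ are therefore absorbed by the last term of (9) for $i=1$. By (4), the total is at most
$$-1+\max\{\tfrac94F_1,\ g_0^2\}\le-\tfrac7{25}<-\tfrac16.\qquad\square$$

### 4.3 Performance Analysis

We now sum Lemma 4 over the users that a competing solution retains. The next theorem makes no assumption on cycles or degrees, since $\Delta$ may be taken to be the maximum degree.

**Theorem 1.** *On every network, for every $\mu\in(0,1]$ and every set $O$ of users,*
$$\Psi\le31|O|+3\mu\chi(O).$$
*If $s<1/16$, then also*
$$\Psi\le\frac{2|O|+\mu\chi(O)}{1-4\sqrt s}.$$

**Proof.** Assume $\chi(O)<\infty$. Let $\bar m_{u\to v}$ be $h$ times the total weight of the non-backtracking walks in $G-O$ that end with the edge $(u,v)$. It is zero if $u\in O$. For $v\notin O$, put
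$$\bar f_v=h+\sum_u\bar m_{u\to v},\qquad \bar o_{v\to u}=\bar f_v-\bar m_{u\to v}.$$
Then $\bar m_{v\to u}=w_{uv}\bar o_{v\to u}$ on $G-O$, and $\sum_{v\notin O}h\bar f_v=\mu\chi(O)$.

At each $v\notin O$, apply Lemma 4 with $x_0=h/\bar f_v$, and with $x=\bar m_{u\to v}/\bar f_v$ on the edge from $u$.

*Edges inside $G-O$.* Both ends of an edge $uv$ have the same value $F=w_{uv}o_{u\to v}o_{v\to u}$. The ratio at $v$ is
$$r=\frac{\bar o_{u\to v}}{o_{u\to v}}\cdot\frac{o_{v\to u}}{\bar o_{v\to u}},$$
and the ratio at $u$ is $1/r$. The values $\alpha,\alpha'$ at the two ends satisfy
$$\frac{\alpha}{1-\alpha}\cdot\frac{\alpha'}{1-\alpha'}=w_{uv}^2\le1.$$
Hence $\alpha+\alpha'\le1$, and the clipped values also sum to at most 1. Whenever $a+a'\le1$,
$$\psi_a(r)+\psi_{a'}(1/r)=\frac{(1-a-a')(r-1)^2}{(ar+1-a)\,(a'+(1-a')r)}\ge0.\tag{11}$$
So each such edge contributes a nonnegative amount to the sum.

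*Edges to $O$.* Here $r=0$, so the contribution is $-F/(1-a)\ge-5F$. By (4), the edges at $t\in O$ together contribute at least $-5(1-F_0(t))$.

*Source terms.* We have $F_0(v)=r_0\,h\bar f_v$. We claim that
$$r\left(\psi_{1/5}(r)-\tfrac16\right)\ge-\tfrac12\qquad(r\ge0).$$
For $r\le1$, the bound $\psi_{1/5}(r)\ge\frac54(r-1)$ makes the left side at least $-\frac5{16}-\frac16$. For $1\le r\le2$ it is at least $-\frac13$, and for $r\ge2$ it is positive. Thus
$$\varphi_0(a_0)\ge\tfrac16F_0(v)-\tfrac12h\bar f_v.$$

Summing Lemma 4(b) over $v\notin O$ now gives
$$\frac16\sum_{v\notin O}\big(1-z_v+F_0(v)\big)\le5\sum_{t\in O}\big(1-F_0(t)\big)+\frac12\mu\chi(O).$$
Add $\frac16(1-z_t+F_0(t))$ to both sides for each $t\in O$. We obtain $\Psi/6\le\frac{31}6|O|+\frac12\mu\chi(O)$, which is the first bound.

For the second bound, use $a=\alpha$ throughout and put $\beta=1-4\sqrt s$. Inequality (11) still applies. The other three estimates change as follows.

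- By Lemma 3, every edge has $F\le2\sqrt s$. Lemma 4(a) therefore bounds the sum at $v$ by $-\beta(1-z_v)$.
- An edge from $t\in O$ contributes $-F-m_{t\to v}^2\ge-F-2w_{tv}^2$. The edges at $t$ together contribute at least $-(1-F_0(t)+2s)$.
- Since $r(r-1-\beta)\ge-(1+\beta)^2/4\ge-1$, the source term is at least $\beta F_0(v)-h\bar f_v$.

The same summation gives $\beta\Psi\le(1+2s+\beta)|O|+\mu\chi(O)$. Finally, $1+2s+\beta\le2$. □

## 5 From Collective Influence to Cascades

Theorem 1 compares the algorithm with $\chi(O)$, which may be infinite even when $O$ is optimal. On tree-like networks, a few extra deletions remove this difficulty.

### 5.1 Small Cascades Force Decay of Collective Influence

Suppose that a network has maximum degree at most $\Delta$, where $\Delta\ge2$, and that $CI_\ell(v)\le1/2$ for every $v$. The rows of $B^\ell$ then sum to at most $1/2$, so its eigenvalue is below 1. Splitting walks into blocks of length $\ell$ gives
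$$\sum_{j\ge k\ell}CI_j(v)\le2^{1-k}\Delta^\ell\qquad(k\ge0).\tag{12}$$

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for every $K\ge1$, some $\ell$ has the following property. Let $H$ be a network with at most $N$ users and girth above $2\ell$, and suppose that*
$$\sum_v\Pr(|C(v)|>K)\le\gamma N.$$
*Then deleting at most $\varepsilon N$ users makes $CI_\ell\le1/2$ everywhere.*

**Proof.** Put $\theta=\varepsilon/12$ and $\gamma=\theta\varepsilon/3$. First delete the users with $\Pr(|C(v)|>K)>\theta$. There are at most $\varepsilon N/3$ of them.

In the remaining network, mark each user independently with probability $\theta/K$. Let $p_j(u,v)$ be the probability that $v$ reaches a marked user by a live path of at most $j$ edges that avoids the edge $vu$. We allow $u$ to be absent, in which case no edge is avoided. Then $p_0=\theta/K$, and $p_j\le\theta+K(\theta/K)=2\theta$.

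For $j<\ell$, the girth condition makes different branches independent, so
$$1-p_{j+1}(u,v)=\Big(1-\frac\theta K\Big)\prod_{t\ne u}\big(1-w_{vt}\,p_j(v,t)\big).$$
Taking reciprocals and using $\prod(1-y_i)^{-1}\ge1+\sum y_i$, we get
$$p_{j+1}(u,v)\ge(1-2\theta)\sum_{t\ne u}w_{vt}\,p_j(v,t).$$
Iterating gives $CI_\ell(v)\le2K(1-2\theta)^{-\ell}$.

Next delete each user independently with probability $4\theta$. This costs at most $\varepsilon N/3$ in expectation. Walks of length $\ell$ are self-avoiding, and $1-4\theta\le(1-2\theta)^2$. The expected value of $CI_\ell(v)$ is therefore now at most $2K(1-2\theta)^\ell$.

Finally, delete every user with $CI_\ell>1/2$. The expected number is at most $4K(1-2\theta)^\ell N$, which is at most $\varepsilon N/3$ for large $\ell$. Some outcome thus uses at most $\varepsilon N$ deletions in total. □

**Theorem 2.** *For every $d$, $\mu\in(0,1]$ and $\varepsilon>0$, there are $\Delta,\eta,g,\delta$, depending only on these three numbers, with the following property. On every $(g,\delta)$-tree-like network of average degree at most $d$, Algorithm 1 satisfies*
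$$\mathbb E\operatorname{cost}(S)\le(31+\varepsilon)\,\mathrm{OPT}.$$
*If $s<1/16$, the factor 31 may be replaced by $\min\{31,\ 2/(1-4\sqrt s)\}$.*

**Proof.** Let $\tau\in(0,1)$ be chosen below. Take $\eta=\delta=\tau$ and $\Delta\ge\max\{2,d/\tau\}$, so that $|X|\le\tau N$. Let $O$ be optimal, and let $Z$ be a set of at most $\tau N$ users that meets all cycles of length at most $g$.

Since $\sigma(O)\le N/\mu$, Markov's inequality shows that $G-(O\cup X\cup Z)$ satisfies the hypothesis of Lemma 5, with $\varepsilon=\tau$ and $K=1/(\mu\gamma)$. For $g\ge2\ell$ we obtain a set $R$ of at most $\tau N$ further users whose deletion makes $CI_\ell\le1/2$.

In what remains, distinct non-backtracking walks from $v$ of length at most $g/2$ are paths with distinct endpoints. Their total weight is at most $\mathbb E|C_O(v)|$. By (12), the longer walks from $v$ weigh at most $\tau$ once $g$ is large. Hence, in $G-X$,
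$$\chi(O\cup Z\cup R)\le\sigma(O)+\tau N.$$

Lemma 2 and Theorem 1 now give
$$\mathbb E\operatorname{cost}(S)\le31|O|+3\mu\sigma(O)+70\tau N.$$
Since $\mathrm{OPT}\ge\mu N$, it suffices to take $\tau\le\varepsilon\mu/70$. When $2/(1-4\sqrt s)<31$, the second bound of Theorem 1 gives the stated improvement in the same way. □

### 5.2 The Eigenvalue Criterion Is Asymptotically Exact

For the converse direction we use the *cycle rank* of a graph, which is the number of edges outside a spanning forest.

**Lemma 6.** *For every $\Delta\ge2$ and $\varepsilon\in(0,1)$, there are $\xi>0$ and $\ell$ with the following property. Let $H$ have at most $N$ users, maximum degree at most $\Delta$ and girth above $2\ell$. If its live graph has expected cycle rank at most $\xi N$, then deleting at most $\varepsilon N$ users makes $CI_\ell\le1/2$ everywhere.*

**Proof.** Fix the live graph and a rooted spanning forest of it. Delete each user independently with probability $\theta=\varepsilon/6$, which cuts the forest into pieces. For any $j$ and $K$, a user in a surviving live component of size above $K$ falls into one of three classes.

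- The user is at distance at least $j$ from the top of its piece. Its first $j$ ancestors survive, which has probability at most $(1-\theta)^j$.
- The user is at distance below $j$ from the top of a piece of size above $K$. There are at most $\Delta^jN/K$ such users.
- The user lies in a piece of size at most $K$ that touches a live edge outside the forest. There are at most $2K\xi N$ such users in expectation.

Let $\gamma$ be given by Lemma 5 for $\varepsilon/2$. Choose $j$, then $K$, then $\xi$, so that each class has expected size at most $\gamma N/9$. By Markov's inequality applied twice, some deletion set has size at most $\varepsilon N/2$ and leaves $\sum_v\Pr(|C(v)|>K)\le\gamma N$. Lemma 5 finishes the proof. □

Define
$$N_\lambda=\min\{|S|:\lambda(S)\le1\},\qquad N_K=\min\{|S|:\sigma(S)\le KN\}.$$

**Theorem 3.** *For every $d$ and $\varepsilon\in(0,1)$ there is $K_0$ such that, for each $K\ge K_0$, some $g,\delta$ have the following property. Every $(g,\delta)$-tree-like network of average degree at most $d$ satisfies*
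$$|N_K-N_\lambda|\le\varepsilon N.$$

**Proof.** Take $\delta=\varepsilon/4$ and $\Delta\ge\max\{2,4d/\varepsilon\}$. Removing the users of degree above $\Delta$ and a set meeting all short cycles costs at most $\varepsilon N/2$. After this removal, the maximum degree is at most $\Delta$ and the girth exceeds $g$.

Suppose that $\sigma(S)\le KN$. Remove $S$ as well. By Markov's inequality, Lemma 5 applies with $\varepsilon/2$ and size bound $K/\gamma$. It makes the eigenvalue less than 1, so $N_\lambda\le N_K+\varepsilon N$.

Suppose instead that $\lambda(S)\le1$. Remove $S$, and then delete each user independently with probability $\theta=\varepsilon/12$. Before this random deletion, $B$ has at most $\Delta N$ rows and spectral radius at most 1. The expected number of surviving live cycles is therefore at most
$$\sum_{j>g}(1-\theta)^j\operatorname{tr}B^j\le\Delta N(1-\theta)^g/\theta.$$

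Let $\xi,\ell$ be given by Lemma 6 for $\varepsilon/4$. For large $g$, the last bound is at most $\xi N/3$. The cycle rank is at most the number of cycles. By Markov's inequality, some set of at most $\varepsilon N/4$ deletions leaves expected cycle rank at most $\xi N$.

Lemma 6 and (12) then give a set $S'$ with $|S'|\le|S|+\varepsilon N$ and $\sigma(S')\le2\Delta^\ell N$. We take $K_0=2\Delta^\ell$. □

**Corollary 1.** *For every $d$ and $\varepsilon>0$, there are $K,g,\delta$ and parameters for Algorithm 1 such that, on every $(g,\delta)$-tree-like network of average degree at most $d$,*
$$\mathbb E|S|\le31N_\lambda+\varepsilon N,\qquad \mathbb E\sigma(S)\le KN.$$

**Proof.** Apply Theorem 3 with a small error $\tau$, and set $\mu=\tau/K_0$. Then $\mathrm{OPT}\le N_\lambda+2\tau N$. Theorem 2 with error $\tau$ gives $\mathbb E\operatorname{cost}(S)\le(31+\tau)\,\mathrm{OPT}$. This implies the first bound for small $\tau$, and the second with $K=32/\mu$. □

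The original formulation in [2] concerns the giant component. Let $N^{\rm giant}_\zeta$ be the fewest vaccinations after which, with probability at least $1/2$, every live component has at most $\zeta N$ users.

**Corollary 2.** *Let the edges of $G$ be present independently, each with probability at most $c/N$. Give them arbitrary symmetric influence probabilities. For every $\varepsilon\in(0,1)$ and every sufficiently small fixed $\zeta>0$,*
$$|N^{\rm giant}_\zeta-N_\lambda|\le\varepsilon N$$
*with probability tending to 1 as $N\to\infty$.*

**Proof.** We use three standard first-moment and concentration facts, each holding with probability tending to 1 (see [8]). The average degree is at most $2c$. For fixed $g$ and $\delta$, the network is $(g,\delta)$-tree-like. For each $\xi>0$ there is $\zeta>0$ such that every set $U$ of at most $\zeta N$ users spans at most $(1+\xi/4)|U|$ edges.

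Theorem 3 gives $S$ with $|S|\le N_\lambda+\varepsilon N$ and $\sigma(S)\le K_0N$. Since $\sigma(S)$ is the expected sum of the squared component sizes, a component larger than $\zeta N$ has probability at most $K_0/(\zeta^2N)$. This proves one inequality.

For the other, take a set attaining $N^{\rm giant}_\zeta$. Also remove the high degrees and short cycles as in Theorem 3. Let $\xi,\ell$ be given by Lemma 6 for $\varepsilon/2$, and take $g\ge\max\{2\ell,4/\xi\}$.

A live component $U$ of size at most $\zeta N$ has cycle rank at most $\xi|U|/4+1$. It has cycle rank zero unless $|U|>g$. So with probability at least $1/2$, the total cycle rank is at most $\xi N/2$.

Changing one edge changes the cycle rank by at most 1, so its variance is $O(N)$ by the Efron–Stein inequality. Its expectation is therefore at most $\xi N$ for large $N$. Lemma 6 gives $N_\lambda\le N^{\rm giant}_\zeta+\varepsilon N$. □

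## 6 The Limit of Local Algorithms

An algorithm is *local* if each user's decision depends only on a neighborhood of fixed radius, with independent random labels on the users. The decision may also depend on $N$. Algorithm 1 is local. The following proof uses the classical comparison between an expander and its bipartite double cover.

**Theorem 4.** *For every $\mu\in(0,1]$ and $\varepsilon,s_0>0$, there are a degree $d$ and a common edge probability $w$, with $dw^2\le s_0$, for which the following holds. For every local algorithm, there are $d$-regular networks of arbitrarily large girth on which*
$$\mathbb E\operatorname{cost}(S)\ge\Big(\frac2{1+\mu}-\varepsilon\Big)\mathrm{OPT}.$$

**Proof.** Let $d-1$ be a large prime congruent to 1 modulo 4, and let $w=d^{-2/3}$. By [21], there are $d$-regular graphs $H$ of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt{d-1}$. Let $H$ have $n$ users, and let $e(U)$ count the edges inside $U$. Then
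$$2e(U)\ge d|U|^2/n-2\sqrt d\,|U|.$$

For $U=V\setminus S$, counting the direct neighbors of each source gives
$$\operatorname{cost}(S)\ge L(S):=|S|+2\mu w\,e(U).$$
If $|U|\ge\varepsilon n/2$ and $d$ is large, the second term is at least $n$. Hence $L(S)\ge(1-\varepsilon/2)n$ for every $S$ in $H$.

Compare two disjoint copies of $H$ with the bipartite double cover of $H$. Both have $N=2n$ users. When the girth is large enough, all edge neighborhoods of the algorithm's radius are the same tree in both networks. Thus $\mathbb E L(S)$ is the same in both, and it is at least $(1-\varepsilon/2)N$.

In the double cover, vaccinating one side costs $(1+\mu)N/2$. The ratio there is at least $(2-\varepsilon)/(1+\mu)$. □

Theorems 2 and 4 show that 2 is the best ratio for local algorithms in the limit of small $s$ and small $\mu$.

## 7 Conclusion

On sparse, locally tree-like networks with symmetric probabilities, the non-backtracking eigenvalue determines the optimal vaccination threshold up to an arbitrarily small fraction of the users. Capping collective influence gives a local constant-factor algorithm for the true vaccination cost, and the factor is optimal among local algorithms in the limit of weak ties and small $\mu$.

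For strong ties, the best local ratio at small $\mu$ remains between 2 and 31. We have not optimized the required girth, which is large. The approximation to the true cost is not proved for networks with many short cycles, and none of the results covers asymmetric probabilities.
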